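\documentclass[pre,twocolumn,letterpaper]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Lower Bounds on Mutual Information from the Length of the Rate-Distortion Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A covariance bounds mutual information (MI) from below only if something is known about the marginal distributions. We show that their quadratic rate-distortion curves are enough. For any two random vectors in $\R^n$ with finite variance, the MI is at least the trace of their cross-covariance minus the mean excess length of the two curves. No smoothness or further tail condition is needed, and the dimension does not enter. The bound is attained whenever both marginals are the same Gaussian, with any covariance matrix. Thus Gaussians do minimize MI, if distributions are compared at equal rate-distortion curves instead of equal covariances. We also obtain a bound quadratic in the covariance, with optimal constant, and a bound on the multi-information of any number of vectors. As an application, for two linear mixtures of independent sources with bounded kurtosis, the MI is at least a dimension-free multiple of the sum of the squared canonical correlations.
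\end{abstract}

\maketitle

The mutual information of two random variables measures what is saved by encoding them together rather than separately \cite{Cover}. For $m$ variables, the corresponding quantity is the multi-information
\be
  I(X_1:\dots:X_m)=\E\log\frac{dP_{X_1\dots X_m}}{d(P_{X_1}\times\dots\times P_{X_m})},
\ee
which is infinite if the density does not exist. The MI is the case $m=2$. We use natural logarithms. Since MI is hard to estimate while covariances are easy, one would like to know how much information a given covariance guarantees.

In the following, the variables $X,Y,X_j$ are centered random vectors in $\R^n$ with finite variance. They may be discrete, continuous or singular. We write $\Var Z=\E|Z-\E Z|^2$ and
\be
  V_X=\Var X,\qquad C=\E[X\cdot Y].
\ee
Other entries of the cross-covariance matrix are reached by first applying linear maps to $X$ and $Y$, which cannot increase the MI.

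It was asserted in \cite{Kraskov} that Gaussians have the least MI for a given covariance matrix. Foster and Grassberger \cite{FG} refuted this: a rare event shared by $X$ and $Y$ can carry almost all of the variance and almost no information. They concluded that the marginals must be fixed, and they computed the best bound for scalars with Gaussian or uniform marginals (for the latter see also \cite{Meeuwissen}). The same problem is now studied as information-constrained optimal transport \cite{Bai} and, for equal marginals, as compression with perfect realism \cite{Blau}. Zou {\it et al.} \cite{Zou} recently proved that for equal marginals the assertion of \cite{Kraskov} is even reversed. At fixed covariance, it is the Gaussian that needs the {\it most} information to reach a given positive correlation.

The lower bounds for vectors known to us rely on one marginal at a time. Precise results exist when one marginal is Gaussian \cite{Bai,MMSE}, and there are simple ones when it is sub-Gaussian \cite{Xu,Liang}. For a general marginal one can use Shannon's distortion-rate function
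\be
  D_X(R)=\inf_{W:\;I(X:W)\le R}\E\big|X-\E[X|W]\big|^2 .
\ee
It is continuous and convex, and it falls from $D_X(0)=V_X$ to $D_X(\infty)=0$. Choosing $W=Y$ and using the Cauchy--Schwarz inequality gives the classical regression bound
\be
  C^2\le V_Y\big[V_X-D_X(I(X:Y))\big].            \label{reg}
\ee
This can be off by an arbitrarily large factor, even for Gaussians. Let both marginals be the Gaussian whose covariance matrix has one eigenvalue $1$ and $k^2$ eigenvalues $1/k$. For small $C$, Eq.~(\ref{reg}) guarantees an MI of about $C^2/(2k+2)$, while the true minimum is about $C^2/4$.

Our aim is to give bounds which hold for all marginals with finite variance, and which lose nothing for a common Gaussian marginal. They use both curves along their entire length. Put $\lambda_X(R)=-D_X'(R)$, a non-increasing function with integral $V_X$, and
\be
  \ell_X(t)=\int_0^\infty\Big(\sqrt{1+t^2\lambda_X(R)^2}-1\Big)\,dR .
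\ee
This is the excess length of the curve $R\mapsto tD_X(R)$, i.e.\ the amount by which its arc length exceeds its horizontal extent. It is at most $tV_X$.

{\it Theorem 1.} For every joint distribution of $X$ and $Y$ and every $t>0$,
\be
  I(X:Y)\ \ge\ tC-\frac{\ell_X(t)+\ell_Y(t)}{2}.        \label{main}
\ee
For every $t$ and every covariance matrix $\Sigma$, equality holds for a jointly Gaussian pair with both marginals $N(0,\Sigma)$.

{\it Theorem 2.} For every joint distribution of $X$ and $Y$ for which the following integral is finite and non-zero,
\be
  I(X:Y)\ \ge\ \frac{C^2}{2\int_0^\infty \lambda_X(R)\lambda_Y(R)\,dR}.    \label{quad}
\ee
The constant $2$ is optimal for every common Gaussian marginal.

Theorem 1 is the case $m=2$ of a bound on the multi-information. Let $J$ be a real symmetric $m\times m$ matrix with zero diagonal, and let $\Pi_i$ be the projector on the $i$-th axis of $\R^m$. With $\Lambda_{\max}$ denoting the largest eigenvalue, define
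\be
  p_J(\theta)=\max_i\Lambda_{\max}\big(\tfrac12\theta J+\Pi_i\big)-1 .
\ee

{\it Theorem 3.} For every joint distribution of $X_1,\dots,X_m$,
\begin{multline}
  I(X_1:\dots:X_m)\ \ge\ \frac12\sum_{j,k}J_{jk}\,\E[X_j\cdot X_k]\\
   -\sum_j\int_0^\infty p_J\big(\lambda_{X_j}(R)\big)\,dR .      \label{multi}
\end{multline}
If $J$ is invariant under a transitive group of permutations, then for every $\Sigma$ equality holds for a Gaussian distribution with all marginals $N(0,\Sigma)$.

The strategy of the proof is to reveal the variables gradually and in turns. Information has a price $\theta$, measured in variance per nat, and this price is lowered slowly. At its turn, each variable discloses whatever explains enough of its own variance to be worth the price. Covariance accumulates only when such a message also moves the conditional means of the other variables. Since those have already disclosed everything that was worth its price, moving them costs information, and this cost is paid out of the MI.

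Conditioning until no large gain remains is a known device. It underlies the pinning lemma \cite{Montanari,RT} and the decompositions of measures by Austin \cite{Austin} and Eldan \cite{Eldan}. What we add is the alternation at a falling price, together with an accounting which is exact for Gaussians.

We need two preparations. First, for $\theta\ge0$ define
\begin{align}
  \phi_X(\theta)&=\sup_W\big\{\Var\E[X|W]-\theta I(X:W)\big\}\nonumber\\
                &=\int_0^\infty(\lambda_X(R)-\theta)_+\,dR .       \label{phi}
\end{align}
The two expressions agree because both are equal to $\sup_R\{V_X-D_X(R)-\theta R\}$.

Second, let $P$ be convex and non-decreasing on $[0,\infty)$, with $P(0)=0$. Then $P(\theta)=\int(\theta-u)_+\,\omega(du)$ for a measure $\omega$ on $[0,\infty)$. Equivalently, $P(\theta)=a(\theta)\theta-b(\theta)$ with
\be
  a(\theta)=\int_{[0,\theta]}\omega(du),\qquad b(\theta)=\int_{[0,\theta]}u\,\omega(du).   \label{ab}
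\ee
Exchanging the integrations gives
\be
  \int_0^\infty P(\lambda_X(R))\,dR=\int\phi_X(u)\,\omega(du).     \label{fub}
\ee
We call $P$ {\it admissible} if $b\le1$. Since $a$ is the right derivative of $P$, this says that $(1+P(\theta))/\theta$ is non-increasing. All three theorems follow from the next statement.

{\it Proposition.} Let $P_1,\dots,P_m$ be admissible, and let $\theta_1,\dots,\theta_m$ be increasing bijections of $(0,\infty)$. Suppose that for all $y>0$, all $i$ and all $x\in\R^m$
\be
  \frac12\sum_{j,k}J_{jk}x_jx_k\le\sum_j\frac{P_j(\theta_j(y))+1-\delta_{ij}}{\theta_j(y)}\,x_j^2 .   \label{cond}
\ee
Then Eq.~(\ref{multi}) holds with $P_j$ in place of $p_J$ in the $j$-th integral.

To prove this, we may assume that each $X_j$ takes finitely many values. Indeed, let $\hat X_j$ be the conditional mean of $X_j$ given a finite partition of its range. Passing to the $\hat X_j$ does not increase the multi-information, and $\hat X_j\to X_j$ in mean square along suitable partitions. A channel from $\hat X_j$ to $W$ is also a channel from $X_j$, with the same MI and with $\E[X_j|W]=\E[\hat X_j|W]$. Therefore
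\be
  \int_0^R\lambda_{\hat X_j}\le\int_0^R\lambda_{X_j}\quad\text{for all }R,      \label{major}
\ee
and $\phi_{\hat X_j}\le\phi_{X_j}$. By Eq.~(\ref{fub}), the claim for the $\hat X_j$ implies the claim for the $X_j$.

For bounded variables, Pinsker's inequality gives a constant $K$ such that for all $j$ and all $W$
\be
  \Var\E[X_j|W]\le K\,I(X_j:W).        \label{pinsker}
\ee
Choose $y_+$ with $\theta_j(y_+)\ge K$ for all $j$, and choose $0<y_-<y_+$. Let $y_+=y_0>y_1>\dots>y_N=y_-$ be equally spaced, with $N\ge m$.

We now construct finite-valued messages $U_1,\dots,U_N$. Write $W_s=(U_1,\dots,U_s)$ and $M_{j,s}=\E[X_j|W_s]$, with $M_{j,0}=0$. The variance of $X_j$ explained in step $s$, and the information revealed about $X_j$ in that step, are
\begin{align}
  e_{j,s}&=\E|M_{j,s}-M_{j,s-1}|^2,\nonumber\\
  r_{j,s}&=I(X_j:U_s\,|\,W_{s-1}).
\end{align}
Both add up over consecutive steps, the first by orthogonality of martingale increments and the second by the chain rule.

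The speaker $i=i(s)$ runs cyclically through $1,\dots,m$. Its message $U_s$ is drawn from a channel with input $(X_i,W_{s-1})$, using fresh randomness. The channel is chosen to maximize
\be
  e_{i,s}-\theta_i(y_s)\,r_{i,s}.        \label{greedy}
\ee
A maximizer with finitely many outputs exists. For each value of $W_{s-1}$, one has to write the conditional law of $X_i$ as a mixture of laws $q$ so as to maximize the average of $|\E_qX_i|^2+\theta_i(y_s)H(q)$, where $H$ is the entropy. This is a continuous function on a simplex, so Carath\'eodory's theorem applies.

Optimality has two consequences. A constant message gives zero in Eq.~(\ref{greedy}), so that
\be
  e_{i,s}\ge\theta_i(y_s)\,r_{i,s}.       \label{active}
\ee
Moreover, for {\it any} finite-valued $V$ defined jointly with our variables,
\be
  \E\big|\E[X_i|W_s,V]-M_{i,s}\big|^2\le\theta_i(y_s)\,I(X_i:V|W_s).     \label{stable}
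\ee
Otherwise the conditional law of $(U_s,V)$ given $(X_i,W_{s-1})$ would be a better channel than the chosen one.

Let us follow the multi-information and the covariances through this process. Given $(X_i,W_{s-1})$, the message $U_s$ is independent of the other variables. Hence the conditional multi-information $\sum_jH(X_j|W_s)-H(X_1,\dots,X_m|W_s)$ drops in step $s$ by $\sum_jr_{j,s}-r_{i,s}$. As it stays non-negative,
\be
  I(X_1:\dots:X_m)\ge\sum_s\sum_{j\ne i(s)}r_{j,s}.     \label{info}
\ee
With $\Delta_{j,s}=M_{j,s}-M_{j,s-1}$ and $Z_j=X_j-M_{j,N}$, orthogonality gives
\be
  \E[X_j\cdot X_k]=\sum_s\E[\Delta_{j,s}\cdot\Delta_{k,s}]+\E[Z_j\cdot Z_k].
\ee
We apply Eq.~(\ref{cond}), with $y=y_s$ and $i=i(s)$, to each Cartesian component of the increments. Together with Eq.~(\ref{info}) this yields
\begin{multline}
  \frac12\sum_{j,k}J_{jk}\E[X_j\cdot X_k]-I(X_1:\dots:X_m)\\
  \le\sum_jT_j+\frac12\sum_{j,k}J_{jk}\E[Z_j\cdot Z_k],      \label{sum}
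\end{multline}
where
\be
  T_j=\sum_s\frac{P_j(\theta_j(y_s))}{\theta_j(y_s)}\,e_{j,s}
   +\!\!\sum_{s:\,i(s)\ne j}\!\Big(\frac{e_{j,s}}{\theta_j(y_s)}-r_{j,s}\Big).
\ee

To bound $T_j$, we fix $j$ and drop this index. Cut the steps into blocks $s_{k-1}<s\le s_k$, where $s_0=0$ and $s_1<s_2<\dots$ are the turns of $j$. If $j$ does not speak last, add a final block ending at $N$. Put $\vartheta_k=\theta(y_{s_k})$. Let $e_k^+,r_k^+$ be the contributions to block $k$ from the turn of $j$ (zero if there is none). Let $e_k^-,r_k^-$ be the sums over its other steps, and put $e_k=e_k^++e_k^-$ and $r_k=r_k^++r_k^-$. Then
\be
  r_k^+\le e_k^+/\vartheta_k,\qquad r_k^-\ge e_k^-/\vartheta_{k-1}.     \label{two}
\ee
The first inequality is Eq.~(\ref{active}). The second is Eq.~(\ref{stable}) at step $s_{k-1}$, with $V$ the list of messages of the other speakers in block $k$. For $k=1$ it follows from Eq.~(\ref{pinsker}).

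The functions $1/\theta(y)$ and $P(\theta(y))/\theta(y)$ are uniformly continuous on $[y_-,y_+]$. Over $m$ steps they therefore change by at most some $\eta$, where $\eta\to0$ as $N\to\infty$. Since $\sum_ke_k\le V_X$,
\be
  T\le\sum_k\Big[\frac{P(\vartheta_k)}{\vartheta_k}e_k+\frac{e_k^-}{\vartheta_k}-r_k^-\Big]+2\eta V_X .
\ee
With $a_k=a(\vartheta_k)$ and $b_k=b(\vartheta_k)$, the square bracket is identically equal to
\be
  a_ke_k-b_kr_k+b_k\Big(r_k^+-\frac{e_k^+}{\vartheta_k}\Big)+(1-b_k)\Big(\frac{e_k^-}{\vartheta_k}-r_k^-\Big).
\ee
Here admissibility enters. Because $0\le b_k\le1$, Eq.~(\ref{two}) shows that the last two terms together are at most $\eta e_k^-$. Using Eq.~(\ref{ab}) we get
\be
  T\le\int\omega(du)\sum_{k\ge1:\ \vartheta_k\ge u}(e_k-u\,r_k)+3\eta V_X .
\ee
The prices decrease, so the inner sum runs over all steps up to some time $s$. It is thus equal to $\Var\E[X|W_s]-uI(X:W_s)$, which is at most $\phi_X(u)$. By Eq.~(\ref{fub}),
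\be
  T_j\le\int_0^\infty P_j(\lambda_{X_j}(R))\,dR+3\eta V_{X_j}.
\ee
Finally, Eq.~(\ref{stable}) at the last turn of $j$, with $V=X_j$, gives $\E|Z_j|^2\le\theta_j(y_{N-m})H(X_j)$. Letting first $N\to\infty$ and then $y_-\to0$ in Eq.~(\ref{sum}) proves the Proposition.

To obtain Eq.~(\ref{multi}), take $\theta_j(y)=y$ and $P_j=p_J$. By definition,
\be
  1+p_J(\theta)=\max_i\max_{|x|=1}\big(\tfrac12\theta\,x^TJx+x_i^2\big).
\ee
This gives Eq.~(\ref{cond}). It also shows that $p_J$ is convex and non-negative, that $p_J(0)=0$, and that $(1+p_J)/\theta$ is non-increasing. Hence $p_J$ is admissible. For $m=2$ and $J_{12}=t$ one finds
\be
  p_J(\theta)=\tfrac12\big(\sqrt{1+t^2\theta^2}-1\big),      \label{p2}
\ee
which is Eq.~(\ref{main}).

For Eq.~(\ref{quad}), the two variables are charged different prices. We can again assume that they take finitely many values. Indeed, a non-negative non-increasing function is a superposition of indicators of intervals $[0,R]$, so Eq.~(\ref{major}) used twice gives $\int\lambda_{\hat X}\lambda_{\hat Y}\le\int\lambda_X\lambda_Y$. The slopes are then bounded and vanish for large $R$. We can thus choose decreasing bijections $\lambda_1\ge\lambda_X$ and $\lambda_2\ge\lambda_Y$ of $(0,\infty)$ which are arbitrarily close to them in $L^2$. Put $g=\lambda_2\circ\lambda_1^{-1}$ and
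\be
  Q_1(\theta)=\frac{t^2}{2}\int_0^\theta g,\qquad Q_2(\theta)=\frac{t^2}{2}\int_0^\theta g^{-1}.
\ee
Young's inequality says that
\be
  t^2u_1u_2\le2\,[Q_1(u_1)+Q_2(u_2)],       \label{young}
\ee
with equality when $u_1=\lambda_1(R)$ and $u_2=\lambda_2(R)$.

The function $\theta Q_j'(\theta)-Q_j(\theta)$ increases continuously from $0$ to $\infty$. Let it equal $1$ at $\theta_j^*$. Define $P_j$ as $Q_j$ up to $\theta_j^*$, continued by its tangent from there on. Then $P_j\le Q_j$ is admissible and strictly increasing, and $(1+P_j(\theta))/\theta$ is constant for $\theta\ge\theta_j^*$. Choose the prices $\theta_j(y)=P_j^{-1}(y)$. With $u_j=\min(\theta_j(y),\theta_j^*)$ and $q_j=Q_j(u_j)\le y$, we have $\theta_j(y)=u_j(1+y)/(1+q_j)$. By Eq.~(\ref{young}),
\begin{align}
  t^2\theta_1(y)\theta_2(y)&\le2(1+y)^2\Big(\frac{q_1}{1+q_1}+\frac{q_2}{1+q_2}\Big)\nonumber\\
   &\le4y(1+y).
\end{align}
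This is Eq.~(\ref{cond}) for $J_{12}=\pm t$ and both values of $i$. The Proposition and the equality case of Eq.~(\ref{young}) now give
\be
  t|C|\le I(X:Y)+\frac{t^2}{2}\int_0^\infty\lambda_1\lambda_2\,dR .
\ee
Passing to the limit in $\lambda_1,\lambda_2$ and optimizing over $t$ proves Eq.~(\ref{quad}).

It remains to treat Gaussian marginals. Let $G\sim N(0,\Sigma)$, and let $\sigma_l$ be the non-zero eigenvalues of $\Sigma$. Reverse water-filling \cite{Cover} at level $v$ gives $D_G=\sum_l\min(v,\sigma_l)$ and $R=\frac12\sum_l\log_+(\sigma_l/v)$. Hence $\lambda_G=2v$, and for any $P\ge0$ with $P(0)=0$
\be
  \int_0^\infty P(\lambda_G)\,dR=\sum_l\int_0^{\sigma_l}\frac{P(2v)}{2v}\,dv .     \label{water}
\ee
Suppose that $J$ has a transitive symmetry group. Then $(z-J)^{-1}$ has constant diagonal, and for each $v>0$ there is exactly one $z>\Lambda_{\max}(J)$ for which this diagonal equals $v$. The matrix $\Gamma=(z-J)^{-1}/v$ is a correlation matrix. The relation $\Gamma_{ii}=1$ is the eigenvalue equation for the rank-one perturbation $vJ+\Pi_i$, so that $p_J(2v)=vz-1$. Now put
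\be
  f(v)=\tfrac12v\Tr(J\Gamma)+\tfrac12\log\det\Gamma .
\ee
As $v\to0$, $\Gamma$ tends to the identity and $f\to0$. Since $vJ+\Gamma^{-1}$ is diagonal while $d\Gamma/dv$ has zero diagonal,
\be
  f'(v)=\tfrac12\Tr(J\Gamma)=\frac{m(vz-1)}{2v}=\frac{m\,p_J(2v)}{2v}.
\ee
Let the components of $X_1,\dots,X_m$ along the $l$-th eigenvector of $\Sigma$ be jointly Gaussian with covariance matrix $\sigma_l\Gamma(\sigma_l)$, independently for different $l$. Then the left side of Eq.~(\ref{sum}) is $\sum_lf(\sigma_l)$. By Eq.~(\ref{water}) this equals $m\int p_J(\lambda_G)\,dR$, so equality holds in Eq.~(\ref{multi}).

For $m=2$ we recover in this way the known optimal Gaussian coupling \cite{Janati}, whose correlations $\rho_l$ obey
\be
  \rho_l/(1-\rho_l^2)=t\sigma_l .       \label{rho}
\ee
As $t\to0$, it has $C\sim t\Tr\Sigma^2$ and $I\sim\frac12t^2\Tr\Sigma^2$, while Eq.~(\ref{water}) gives $\int\lambda_G^2=\Tr\Sigma^2$. Thus the constant in Eq.~(\ref{quad}) is optimal, and the three theorems are proved. They have the following consequences:

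\begin{itemize}
\item {\it Gaussians minimize MI at a given rate-distortion curve.} Suppose that $V_X-D_X(R)$ and $V_Y-D_Y(R)$ are both at most $V_G-D_G(R)$ for all $R$, and that $0<C<\Tr\Sigma$. Then $\ell_X,\ell_Y\le\ell_G$ by Eqs.~(\ref{phi}) and (\ref{fub}). Choose $t$ such that the Gaussian pair of Eq.~(\ref{rho}) has the same $C$. By Theorem 1, its MI is at most $I(X:Y)$. This is a valid form of the extremal principle proposed in \cite{Kraskov}.

\item {\it The curve decides which power laws hold.} Let $C_{\max}(R)$ be the supremum of $C$ over pairs with a given common marginal and with MI at most $R$. Then
\be
  0\le C_{\max}(R)-\int_0^R\!\lambda\le\Big(2R\int_R^\infty\!\lambda^2\Big)^{1/2}.     \label{sandwich}
\ee
For the left inequality, draw $X$ and $Y$ independently given a nearly optimal $W$. For the right one, bound the integrand of $\ell$ by $t\lambda$ below $R$ and by $t^2\lambda^2/2$ above $R$, and optimize $t$ in Eq.~(\ref{main}). Now let $0<\gamma<1/2$, and note that $R\lambda(R)\le\int_0^R\lambda$. It follows that the best constants $A$ in the two statements ``$C\le AI^\gamma$ for all such pairs'' and ``$V-D(R)\le AR^\gamma$ for all $R$'' differ at most by the factor $1+\sqrt{2/(1-2\gamma)}$. At $\gamma=1/2$, a bound $I\ge cC^2$ with $c>0$ holds if $\int\lambda^2<\infty$, and only if $R\lambda(R)^2$ is bounded.

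\item {\it There are exact limits for non-Gaussian marginals.} If $X=Y$ takes finitely many values, then $\lambda>0$ precisely for $R<H(X)$. The right side of Eq.~(\ref{main}) therefore tends to $H(X)=I(X:Y)$ as $t\to\infty$. Next, take any common marginal and $J_{jk}=\beta/m$ for $j\ne k$, with $\beta>0$. As $m\to\infty$ we have $p_J(\theta)\to(\beta\theta/2-1)_+$, with $p_J\le\beta\theta/2$. Each integral in Eq.~(\ref{multi}) thus tends to $\sup_R\{\frac\beta2[V-D(R)]-R\}$. Variables drawn independently given a nearly optimal $W$ have pairwise covariance close to $V-D(R)$ and multi-information at most $mR$. So Theorem 3 is asymptotically exact, per variable, for every marginal in this limit.

\item {\it A lower bound on the curve suffices.} Let $V_X=V_Y=n$, and let both differential entropies be at least $\frac n2\log(2\pi e\nu)$, where $0<\nu\le1$. Shannon's bound $D(R)\ge n\nu e^{-2R/n}$ gives $\phi_X,\phi_Y\le n(1-\nu)+\phi_G$, where $G$ has $n$ independent components of variance $\nu$. The measure $\omega$ of Eq.~(\ref{p2}) has mass $t/2$, so $\ell_X,\ell_Y\le tn(1-\nu)+\ell_G$. For $\rho=C/n>1-\nu$, optimizing $t$ gives
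\be
  I(X:Y)\ge-\frac n2\log\Big[1-\Big(1-\frac{1-\rho}{\nu}\Big)^2\Big].     \label{ent}
\ee
This is the best bound under these assumptions. It is approached by adding the same rare outlier to both members of a Gaussian pair. For uniform scalars, $\nu=6/(\pi e)$ and $\rho$ is the Spearman coefficient. At $\rho=0.9721$, Eq.~(\ref{ent}) gives $1.28$. The minimum computed in \cite{FG} is $1.34$, and the invalid Gaussian formula gives $1.45$.
\end{itemize}

As an application in high dimension, we consider the setting of independent component analysis. Let $X$ be a linear image of a vector of independent, centered sources with unit variances and fourth moments at most $\kappa_X$. Let the same hold for $Y$, with $\kappa_Y$. The sources need not have densities, the two dimensions may differ, and the joint law of $X$ and $Y$ is arbitrary. We claim that their canonical correlations satisfy
\be
  I(X:Y)\ \ge\ \frac{3}{512\sqrt{\kappa_X\kappa_Y}}\sum_l\rho_l^2 .      \label{ica}
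\ee
We have not tried to optimize the constant.

To see this, let $\xi$ be such a vector of sources, with fourth moments at most $\kappa$. Let $Z=\sum_lb_lu_l(w_l\cdot\xi)$ be a linear image of it, where $b_l>0$ and the $u_l$ and the $w_l$ are orthonormal systems. For $s>0$, let $L_l$ be the largest number $2^k$, $k\in\mathbb{Z}$, with $b_lL_l\le s$. We truncate separately in each direction,
\be
  Z'=\sum_{l,j}b_lu_lw_{lj}\,\xi_j\,1\{|\xi_j|\le L_l\}.
\ee
For any vector $h$, we can write $h\cdot Z'=\sum_jf_j(\xi_j)$. On $2^{k-1}<|x|\le2^k$ we have $f_j(x)=c_{jk}x$, with $c_{jk}=\sum_{l:L_l\ge2^k}b_l(h\cdot u_l)w_{lj}$. Orthonormality gives
\be
  \sum_j\sup f_j^2\le\sum_{j,k}4^kc_{jk}^2\le\tfrac43s^2|h|^2 .
\ee
By Hoeffding's lemma, $\log\E e^{h\cdot(Z'-\E Z')}\le\frac23s^2|h|^2$. The variational formula for relative entropy then gives $\Var\E[Z'|W]\le\frac83s^2I(\xi:W)$. If $W$ is generated from $Z$, then $I(\xi:W)=I(Z:W)$. Splitting $Z$ into $Z'$ and $Z-Z'$, we obtain
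\begin{align}
  \phi_Z\big(\tfrac{16}{3}s^2\big)&\le2\Var(Z-Z')\nonumber\\
  &\le2\sum_{l,j}b_l^2w_{lj}^2\,\E\big[\xi_j^2\,1\{s<2b_l|\xi_j|\}\big].
\end{align}
Integration over $s^2$ yields
\be
  \int_0^\infty\lambda_Z^2\,dR=2\int_0^\infty\phi_Z\,d\theta\le\frac{256}{3}\,\kappa\sum_lb_l^4 .
\ee
Now multiply the $l$-th unit-variance canonical variates of $X$ and of $Y$ by $\sqrt{\rho_l}$. The resulting two vectors have $C=\sum_l\rho_l^2$, and each has $\sum_lb_l^4=\sum_l\rho_l^2$. Theorem 2 and the Cauchy--Schwarz inequality give Eq.~(\ref{ica}).

The fourth moment cannot be replaced by a moment of order $q\in(2,4)$, even for scalars. Add to two independent standard Gaussians a common symmetric outlier of size $\epsilon^{-1/q}$ and probability $\epsilon$. The $q$-th moments stay bounded and the MI is $O(\epsilon\log(1/\epsilon))$, while $\rho^2\sim\epsilon^{2-4/q}$ is of larger order as $\epsilon\to0$.

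In summary, the covariance of two vectors with finite variance, together with the rate-distortion curves of their marginals, gives lower bounds on their MI in any dimension. Rank transformations cannot make the marginal of a vector uniform, since they leave its internal dependencies in place, so bounds for general marginals are needed there. The shared rare events which invalidate a bound based on covariances alone appear as a nearly vertical initial piece of the curve. Equation~(\ref{main}) discounts them by the length of that piece, and it remains exact for every common Gaussian marginal.

Finally, for a given pair of non-Gaussian marginals our bounds need not be attained, and they do not always improve on Eq.~(\ref{reg}), which is exact for two fair bits. Theorems 1 and 2 would both follow from the single inequality $I\ge tC-\int(\sqrt{1+t^2\lambda_X\lambda_Y}-1)\,dR$. We have proved it when the two curves coincide, where it is Eq.~(\ref{main}). We do not know whether it holds in general.

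\begin{thebibliography}{99}

\bibitem{Cover} T. M. Cover and J. A. Thomas, {\it Elements of Information Theory}, 2nd ed. (Wiley, 2006).

\bibitem{Kraskov} A. Kraskov, H. St\"ogbauer, and P. Grassberger, Phys. Rev. E {\bf 69}, 066138 (2004).

\bibitem{FG} D. V. Foster and P. Grassberger, {\it Lower Bounds on Mutual Information}, arXiv:1008.0817.

\bibitem{Meeuwissen} A. M. H. Meeuwissen and T. Bedford, J. Stat. Comput. Simul. {\bf 57}, 143 (1997).

\bibitem{Bai} Y. Bai, X. Wu, and A. \"Ozg\"ur, {\it Information Constrained Optimal Transport: From Talagrand, to Marton, to Cover}, IEEE Trans. Inf. Theory {\bf 69}, 2059 (2023).

\bibitem{Blau} Y. Blau and T. Michaeli, {\it Rethinking Lossy Compression: The Rate-Distortion-Perception Tradeoff}, in Proc. ICML (2019).

\bibitem{Zou} J. Zou, J. Chen, A. \"Ozg\"ur, and J. Wang, {\it A Self-Coupling Gaussian Extremal Inequality for Information-Constrained Optimal Transport with Applications to Rate-Distortion-Perception}, arXiv:2610.25041.

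\bibitem{MMSE} {\it Integrated minimum mean-square error and entropic optimal transport}, arXiv:2612.49174, and references therein.

\bibitem{Xu} A. Xu and M. Raginsky, {\it Information-theoretic analysis of generalization capability of learning algorithms}, in Proc. NeurIPS (2017).

\bibitem{Liang} J. Liang, S. Mitra, and A. Wibisono, arXiv:2402.17067, Theorem 7.

\bibitem{Montanari} A. Montanari, Eur. Trans. Telecommun. {\bf 19}, 385 (2008).

\bibitem{RT} P. Raghavendra and N. Tan, {\it Approximating CSPs with global cardinality constraints using SDP hierarchies}, in Proc. SODA (2012).

\bibitem{Austin} T. Austin, {\it Measure concentration and the weak Pinsker property}, arXiv:1705.00302.

\bibitem{Eldan} R. Eldan, Probab. Theory Relat. Fields {\bf 176}, 737 (2020).

\bibitem{Janati} H. Janati, B. Muzellec, G. Peyr\'e, and M. Cuturi, {\it Entropic optimal transport between unbalanced Gaussian measures has a closed form}, in Proc. NeurIPS (2020).

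\end{thebibliography}

\end{document}
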